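# Optimal Recovery of the Laplace Operator from Point Clouds on Hölder Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Belkin, Sun and Wang proved that the Laplace-Beltrami operator of a smooth submanifold of $\mathbb R^d$ can be recovered pointwise, on $C^2$ functions, from arbitrary $\varepsilon$-samplings. We give a linear point cloud operator that converges on every closed $C^{1,\alpha}$ submanifold, including those of reach zero, and for every function whose Laplacian is continuous. No algorithm does this on all $C^1$ submanifolds. If the manifold has Hölder smoothness $s>1$ and the Laplacian of the function has smoothness $\beta\in(0,s]$, the error is
$$O\big(\varepsilon^{\beta}+\varepsilon^{\gamma\beta/(1+\beta)}\big),\qquad \gamma=\min\{s,2s-2\},$$
and we prove a matching lower bound for all algorithms. We also determine the optimal error when the stencil radius is prescribed, and when the data contain bounded noise.

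## 1 Introduction

Many methods in geometry processing and data analysis need the Laplace-Beltrami operator $\Delta_M$ of a manifold $M$ that is known only through a finite set $P$. A basic task is to compute $\Delta_Mf$ on $P$ from the values of $f$ on $P$, assuming only that every point of $M$ is within distance $\varepsilon$ of $P$.

The usual solutions expand both $M$ and $f$ to second order. The operator itself needs less, since it is defined by the metric, which involves one derivative of the embedding. On a $C^{1,\alpha}$ manifold, eigenfunctions have continuous Laplacians although the curvature may exist nowhere. In this paper we determine how much smoothness pointwise recovery requires, and what accuracy each amount of smoothness permits.

**Prior work.** Belkin, Sun and Wang [5] integrate a Gaussian kernel over a local triangulation. Their main theorem says that the resulting PCD Laplacian converges uniformly over all $\varepsilon$-samplings, provided $M$ is smooth with positive reach and $f\in C^2$. They report the rate $O(\varepsilon^{1/5})$.

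The best rates we know of come from local polynomial reproduction, as in moving least squares [16, 18], generalized finite differences [15] and tangent-plane radial basis stencils [17]. These methods use stencils of radius $O(\varepsilon)$ and have error $O(\varepsilon^\beta)$ when $M$ and $f$ have $2+\beta$ derivatives. On a manifold of smoothness $s$, this Taylor argument stops at $\varepsilon^{s-2}$, which is also the rate for estimating curvature [2]. It gives nothing for $s\le2$.

For less regular spaces, Aino [3] proves spectral convergence of graph Laplacians on certain singular submanifolds, and shows that pointwise approximation is sensitive to the singularities. Bonito, Demlow and Nochetto [6] analyze finite element solutions of Poisson's equation on known $C^{1,\alpha}$ surfaces. Optimal rates for estimating geodesic distances are known on manifolds of class $C^2$ or smoother [4, 1].

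**Contributions.** Let $M$ have smoothness $s>1$, let $\Delta_Mf$ have smoothness $\beta\le s$, and put $\gamma=\min\{s,2s-2\}$.

1. We obtain the conclusion of the main theorem of [5] for all $s>1$ and all $f$ with continuous Laplacian. A new operator is needed, because the PCD Laplacian can fail when $s\le3/2$. On the class of all $C^1$ manifolds, every algorithm fails.
2. We show that the optimal error has order $\varepsilon^\beta+\varepsilon^{\gamma\beta/(1+\beta)}$. This agrees with the known rate when $\beta\le s-2$ and improves on the Taylor bound in all other cases.
3. We show that a stencil radius $H$ costs an additional error of order exactly $\min\{1,\varepsilon^\gamma/H\}$. Thus for $\beta>\gamma-1$, no method with stencils of radius $O(\varepsilon)$ can match our rate. We also find the optimal error under bounded noise.

Some cases are listed below. The value $s=2$ corresponds to assuming positive reach and nothing more.

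| $s$ | $\beta$ | Taylor bound | Optimal error, radius $O(\varepsilon)$ | Optimal error |
|---|---|---|---|---|
| $3/2$ | $1$ | none | $1$ | $\varepsilon^{1/2}$ |
| $2$ | $1$ | none | $\varepsilon$ | $\varepsilon$ |
| $2$ | $2$ | none | $\varepsilon$ | $\varepsilon^{4/3}$ |
| $3$ | $3$ | $\varepsilon$ | $\varepsilon^2$ | $\varepsilon^{9/4}$ |

Our algorithm reconstructs $M$ and $f$ at scale $\varepsilon$ and tests the weak Laplacian against a kernel of a larger width $h$. Testing a weak Laplacian in this way is due to Hildebrandt and Polthier [14], who treat meshes of smooth surfaces. It is related to the local averaging of Bramble and Schatz [7].

The analysis uses the fact that the metric of a graph is quadratic in its slope, which also underlies the commutator estimate of Conti, De Lellis and Székelyhidi [10]. We combine this with the comparison method of Caffarelli [9], in the form given by X.-J. Wang [19]. The lower bounds hide wrinkles between the samples, as Arias-Castro and Chau [4] do for distances. We modulate the wrinkles so that they imitate a prescribed Laplacian.

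## 2 The Algorithm

### 2.1 Problem Definition

For $t>0$, let $\mathcal H^t$ be the Hölder space $C^{j,t-j}$ with $j=\lceil t\rceil-1$. For example, $\mathcal H^2=C^{1,1}$. Let $\mathcal H^0$ be the bounded continuous functions with the supremum norm. We write $B_r$ for the open $k$-dimensional ball of radius $r$ about the origin, and $B(q,r)$ for a ball in $\mathbb R^d$.

Fix $s>1$, $\rho\in(0,1]$ and $\Lambda\ge1$. The class $\mathcal M^s(\rho,\Lambda)$ consists of the compact $k$-dimensional submanifolds $M\subset\mathbb R^d$ without boundary that have the following property. For each $q\in M$, with linear tangent space $T_q$, there is a map $u_q:B_\rho\subset T_q\to T_q^\perp$ such that
$$u_q(0)=0,\quad Du_q(0)=0,\quad \|Du_q\|\le\tfrac14,\quad \|u_q\|_{\mathcal H^s}\le\Lambda,$$
and $Y_q(x)=q+x+u_q(x)$ satisfies $M\cap B(q,\rho)\subset Y_q(B_\rho)\subset M$. Every closed $\mathcal H^s$ submanifold belongs to such a class. For $s<2$ its reach [11] may be zero.

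Let $f\in C(M)\cap W^{1,2}(M)$ and $g\in C(M)$. We write $\Delta_Mf=g$ if $\int_M\langle\nabla f,\nabla\psi\rangle=-\int_Mg\psi$ for all Lipschitz $\psi$. The set of such $f$ is $\mathcal D^0(M)$. It is defined on every $C^1$ manifold, and it contains $C^2(M)$ when $M$ is smooth. For $0\le\beta\le s$, let $\mathcal D^\beta(M)$ be the subspace on which
$$\|f\|_\beta=\|f\|_\infty+\sup_{q\in M}\|(\Delta_Mf)\circ Y_q\|_{\mathcal H^\beta(B_\rho)}$$
is finite.

A finite set $P\subset M$ is an *$\varepsilon$-sampling* if each point of $M$ is within Euclidean distance $\varepsilon$ of $P$. Throughout, we set
$$\alpha=\min\{s-1,1\},\qquad \gamma=s-1+\alpha,\qquad \kappa=\frac{\gamma}{1+\beta}.$$
Note that $\gamma=\min\{s,2s-2\}\ge2\alpha$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $k,s,\beta,\rho,\Lambda$. The linear operator $\mathrm L_P^h$ in our main result is constructed in Section 2.2.

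**Theorem 2.1** *Let $s>1$ and $0\le\beta\le s$. There is $h_0>0$ such that for all $M\in\mathcal M^s(\rho,\Lambda)$, all $\varepsilon\le h\le h_0$, all $\varepsilon$-samplings $P$ of $M$ and all $f\in\mathcal D^\beta(M)$,*
$$\|\mathrm L_P^hf-\Delta_Mf\|_{\ell^\infty(P)}\lesssim\Big(h^\beta+\frac{\varepsilon^\gamma}{h}\Big)\|f\|_\beta.\tag{2.1}$$
*Moreover, if $h(\varepsilon)\to0$ and $\varepsilon^{\min\{1,\gamma\}}/h(\varepsilon)\to0$, then every $f\in\mathcal D^0(M)$ satisfies*
$$\lim_{\varepsilon\to0}\ \sup_P\ \|\mathrm L_P^{h(\varepsilon)}f-\Delta_Mf\|_{\ell^\infty(P)}=0,\tag{2.2}$$
*where $P$ ranges over all $\varepsilon$-samplings.*

The operator is the same for all $s\in(1,2]$. Hence the single choice $h=1/\log(1/\varepsilon)$ gives (2.2) on every closed $C^{1,\alpha}$ submanifold, for every $\alpha>0$.

To state optimality, call an *algorithm* any rule that receives the pairs $(q,f(q))$, $q\in P$, with one point $p$ marked, and returns an estimate of $\Delta_Mf(p)$. It may be nonlinear, and it may depend on $\varepsilon$ and all other parameters. It has *radius $H$* if it uses only the pairs with $|q-p|\le H$. The data have *noise $\tau$* if each point and each value may be changed arbitrarily by at most $\tau$.

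Let $\mathcal E(\varepsilon,\tau,H)$ be the infimum, over algorithms of radius $H$, of the worst error over $M\in\mathcal M^s(\rho,\Lambda)$, $\|f\|_\beta\le1$, $\varepsilon$-samplings, marked points and noise $\tau$.

**Theorem 2.2** *Let $d>k\ge1$, $s>1$ and $0<\beta\le s$. Let $\rho$ be small enough and $\Lambda$ large enough in terms of $k$ and $s$. There is $R=R(k,s)$ such that for all small $\varepsilon,\tau$ and all $H\in[4R\varepsilon,\infty]$,*
$$\mathcal E(\varepsilon,0,H)\asymp\min\Big\{1,\ \varepsilon^\beta+\varepsilon^{\kappa\beta}+\frac{\varepsilon^\gamma}{H}\Big\},\tag{2.3}$$
$$\mathcal E(\varepsilon,\tau,\infty)\asymp\varepsilon^\beta+\varepsilon^{\kappa\beta}+\tau^{\beta/(2+\beta)}+\tau^{\kappa\beta/s}.\tag{2.4}$$

**Theorem 2.3** *For every $k\ge1$ and every algorithm, there are a closed $C^1$ hypersurface $M\subset\mathbb R^{k+1}$ and a function $f\in\mathcal D^0(M)$ on which the algorithm does not converge in the sense of (2.2).*

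### 2.2 Construction of the Operator

We first fix some objects that depend only on $k$ and $n=\lceil s\rceil+1\ge3$. Let $\mathbb Q_n$ be the polynomials on $\mathbb R^k$ of degree at most $n$ in each variable, and let $\Omega=[-1,1]^k$.

Interpolation by $\mathbb Q_n$ on the grid $\{0,\dots,n\}^k$ is uniquely solvable. By continuity, we can fix $K$ so that this remains true when each grid point moves by at most $2/K$, and so that the value of the interpolant at $0$ is a combination of the data with coefficients of absolute sum at most $2$. This is a local polynomial reproduction in the sense of [20]. Put $R=(Kn+2)\sqrt k+3$.

Choose $\varphi_1(t)=(1-t^2)^2\pi_1(t)$, with $\pi_1$ a polynomial of degree at most $n$, so that $\int_{-1}^1\varphi_1=1$ and $\int_{-1}^1t^j\varphi_1=0$ for $1\le j\le n$. These conditions form a linear system with a positive definite Gram matrix. Set $\varphi(y)=\prod_i\varphi_1(y_i)$ on $\Omega$ and $\varphi=0$ elsewhere. Then $\varphi\in C^{1,1}(\mathbb R^k)$, and $\int\varphi\pi=\pi(0)$ for all $\pi\in\mathbb Q_n$.

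For a matrix $Z$ with $k$ columns, define
$$\mathcal J(Z)=\sqrt{\det(\mathrm{Id}+Z^TZ)},\qquad \mathcal A(Z)=\mathcal J(Z)\,(\mathrm{Id}+Z^TZ)^{-1}.$$

**Algorithm** WeakLaplace$(P,\varepsilon,h,p,f)$

**S1: Tangent space approximation.** Among the vectors $q-p$ with $q\in P\cap B(p,5\varepsilon)$, choose $v_1,\dots,v_k$ in turn, each as far as possible from the span of the previous ones. Identify their span $\widehat T_p$ isometrically with $\mathbb R^k$, and let $\Pi$ be the orthogonal projection onto it.

**S2: Local patch construction.** Give each $q\in P\cap B(p,4Rh)$ the *position* $\Pi(q-p)/h$, the *height* $(\mathrm{Id}-\Pi)(q-p)/h$ and the *value* $(f(q)-f(p))/h$. Put $\delta=\varepsilon/h$. Divide $\Omega$ into $\lceil1/\delta\rceil^k$ equal cubes, called cells. Their side lies in $[\delta,2\delta]$. Each cell carries $(n+1)^k$ equispaced nodes, including its vertices.

For each node $z$ and each target $z+K\delta\omega$, where $\omega\in\{0,\dots,n\}^k$, select the sample whose position is nearest to the target. Interpolate the heights and the values of these samples by $\mathbb Q_n$, and evaluate at $z$. Let $\hat u$ and $\hat F$ be the continuous, piecewise $\mathbb Q_n$ functions with these nodal heights and values.

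**S3: Integral approximation.** Let $\mathcal G$ be the tensor Gauss rule with $n^2$ points per direction in each cell. Return
$$\mathrm L_P^hf(p)=-\frac{\hat I}{h\hat D},\qquad \hat I=\mathcal G\big[\mathcal A(D\hat u)\nabla\varphi\cdot\nabla\hat F\big],\qquad \hat D=\mathcal G\big[\mathcal J(D\hat u)\varphi\big].$$

The output is linear in $f$ and vanishes on constants. Thus $\mathrm L_P^h$ is an $N\times N$ matrix, where $N=|P|$, with $O(\delta^{-k})$ nonzero entries per row. We will see that each target has a position within $2\delta$. Each position is that close to $O(1)$ targets, so one pass through $P$ makes all the selections. A row therefore takes $O(d(N+\delta^{-k}))$ operations.

## 3 Convergence of the Operator

Fix $p\in P$ and $f$ with $\|f\|_\beta\le1$, and put $g=\Delta_Mf$. We assume $\varepsilon\le h\le h_0$, with $h_0$ sufficiently small.

### 3.1 Approximate Tangent Space

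**Lemma 3.1** *There is a map $u:B_{\rho/2}\subset\widehat T_p\to\widehat T_p^\perp$ with $u(0)=0$ and $\|u\|_{\mathcal H^s}\lesssim1$ such that $X(x)=p+x+u(x)$ parametrizes a part of $M$ containing $M\cap B(p,\rho/2)$. Moreover, $|X(x)-p|\le3|x|$, and*
$$|Du|\lesssim r^\alpha\quad\text{on }B_r,\qquad \varepsilon\le r\le\rho/2.\tag{3.1}$$

*Proof:* Let $V$ be a subspace of dimension less than $k$. There is a unit vector $v\in T_p$ orthogonal to $V$. A sample $q$ within $\varepsilon$ of $Y_p(3\varepsilon v)$ satisfies $|q-p|<4.2\varepsilon$ and $\langle q-p,v\rangle\ge2\varepsilon$. Hence each $v_i$ is at distance at least $\varepsilon$ from the span of its predecessors.

The singular values of the matrix $(v_1,\dots,v_k)$ therefore have product at least $\varepsilon^k$. Each is at most $5\sqrt k\,\varepsilon$, so the least is $\gtrsim\varepsilon$. Each $v_i$ lies within $O(\varepsilon^{1+\alpha})$ of $T_p$. It follows that every unit vector of $\widehat T_p$ lies within $O(\varepsilon^\alpha)$ of $T_p$. The two spaces have equal dimension, so the angle between them is $O(\varepsilon^\alpha)$.

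In particular, the singular values of $\Pi|_{T_p}$ are at least $3/4$. Let $\Psi=\Pi(Y_p-p)$. Since $\|Du_p\|\le1/4$, we have $|\Psi(x)-\Psi(x')|\ge|x-x'|/2$, and the contraction principle gives $\Psi(B_\rho)\supset B_{\rho/2}$. By the inverse function theorem, $\Psi^{-1}$ has bounded $\mathcal H^s$ norm on $B_{\rho/2}$. The map $X=Y_p\circ\Psi^{-1}$ has the stated form, image and growth. Finally, $|Du(0)|\lesssim\varepsilon^\alpha$ and $Du$ is $\alpha$-Hölder, which gives (3.1). ∎

Every target $y$ in S2 lies in $B_R$. A sample within $\varepsilon$ of $X(hy)$ lies in $B(p,4Rh)$, and its position is within $\delta$ of $y$. So the interpolation in S2 is well defined.

### 3.2 Approximate $M$ Locally

Put $F=f\circ X$, $G=g\circ X$, $A=\mathcal A(Du)$ and $J=\mathcal J(Du)$. Then $\|G\|_{\mathcal H^\beta}\lesssim1$, because $\beta\le s$, and
$$\operatorname{div}(A\nabla F)=JG\quad\text{weakly in }B_{\rho/2}.$$

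Let $u_0$ and $G_0$ be the Taylor polynomials of $u$ and $G$ at $0$, of degrees $\lceil s\rceil-1$ and $\max\{\lceil\beta\rceil-1,0\}$. Put $A_0=\mathcal A(Du_0)$ and $J_0=\mathcal J(Du_0)$. These two functions are smooth, with uniform bounds on each derivative. Both $A$ and $A_0$ are uniformly elliptic.

We rescale by setting $\tilde u(y)=u(hy)/h$ and $\tilde F(y)=(F(hy)-F(0))/h$, and we define $\tilde u_0$ like $\tilde u$. On $A,J,G,A_0,J_0,G_0$, a tilde means evaluation at $hy$. A sample with position $y$ has height $\tilde u(y)$ and value $\tilde F(y)$. On $B_{2R}$, Taylor's theorem and (3.1) give
$$\|\tilde u-\tilde u_0\|_{\mathcal H^s}\lesssim h^{s-1},\qquad \|D\tilde u\|_{\mathcal H^{s-1}}+\|D\tilde u_0\|_{\mathcal H^{s-1}}\lesssim h^\alpha.\tag{3.2}$$

The functions $\mathcal A$ and $\mathcal J$ are even, so their derivatives vanish at $0$. In the identity
$$\mathcal A(Z)-\mathcal A(Z_0)=\int_0^1D\mathcal A\big(Z_0+t(Z-Z_0)\big)[Z-Z_0]\,dt,$$
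the first factor is therefore bounded by a multiple of the slopes, both in the supremum norm and in $\mathcal H^{s-1}$. The same holds for $\mathcal J$. Since $\gamma=\alpha+s-1$, we obtain
$$|A-A_0|+|J-J_0|\lesssim r^\gamma\quad\text{on }B_r,\qquad\varepsilon\le r\le\rho/2,\tag{3.3}$$
$$\|\tilde A-\tilde A_0\|_{\mathcal H^{s-1}(B_{2R})}+\|\tilde J-\tilde J_0\|_{\mathcal H^{s-1}(B_{2R})}\lesssim h^\gamma.\tag{3.4}$$

Step S2 defines a linear map $Q$ from continuous functions on $B_R$ to piecewise polynomials on $\Omega$, with $\hat u=Q\tilde u$ and $\hat F=Q\tilde F$. We measure its error by
$$[e]_a=\|\nabla e\|_{L^a(\Omega)}+\delta^{-1}\|e\|_{L^a(\Omega)},\qquad a\in\{1,\infty\}.$$
To avoid logarithmic losses at integer exponents, for $t>1$ we put $\mathcal X^t=W^{t,2k}$ if $t$ is an integer, and $\mathcal X^t=\mathcal H^t$ otherwise. On balls, $\mathcal X^s\subset\mathcal X^{1+\alpha}\subset C^1$.

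**Lemma 3.2** *For fixed $1\le t\le s$, we have $[Qv-v]_\infty\lesssim\delta^{t-1}\|v\|_{\mathcal H^t(B_R)}$. For fixed $1<t\le s$, we have $[Qv-v]_1\lesssim\delta^{t-1}\|v\|_{\mathcal X^t(B_R)}$.*

*Proof:* For a cell $U$, let $U^*\subset B_R$ be the concentric ball of radius $(R-\sqrt k)\delta$. It contains $U$ and all positions used by the nodes of $U$. The choice of $K$ and scaling give
$$\|Qv\|_{L^\infty(U)}+\delta\|\nabla Qv\|_{L^\infty(U)}\lesssim\|v\|_{L^\infty(U^*)}.\tag{3.5}$$
Since $Q$ reproduces $\mathbb Q_n$, we may first subtract a Taylor polynomial from $v$. This proves the first claim, and also the second when $t$ is not an integer.

For integer $t\ge2$, the Bramble-Hilbert lemma and Sobolev's inequality [8, Chapter 4] give a polynomial $\pi$ of degree less than $t$ with
$$\|v-\pi\|_{L^\infty(U^*)}+\delta\|\nabla(v-\pi)\|_{L^\infty(U^*)}\lesssim\delta^t\Big(\delta^{-k}\int_{U^*}|D^tv|^{2k}\Big)^{1/(2k)}.$$
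Apply (3.5) to $v-\pi$ and sum over the cells, using Hölder's inequality and the bounded overlap of the balls $U^*$. ∎

Applying the lemma to $\tilde u-\tilde u_0$ gives
$$[\hat u-\tilde u]_\infty\lesssim(\delta h)^{s-1}=\varepsilon^{s-1}.\tag{3.6}$$

### 3.3 Approximate $f$ Locally

In general $F$ has no more derivatives than $M$. Near $p$, however, the equation forces its rough part to be small. To prove this we use two standard facts about weak solutions of
$$\operatorname{div}(\mathsf A\nabla v)=b+\operatorname{div}V,$$
where $\mathsf A$ is symmetric, bounded and uniformly elliptic.

**(E1)** For bounded $b$ and $V$, there is a unique solution $v\in W^{1,2}_0(B_r)$, and $\|v\|_\infty\le C(r^2\|b\|_\infty+r\|V\|_\infty)$. The constant depends only on $k$ and the ellipticity bounds [13, Theorems 8.3 and 8.16].

**(E2)** Let $t>1$, $r'<r$ and $\mathsf A\in\mathcal H^{t-1}(B_r)$. Every bounded solution $v\in W^{1,2}(B_r)$ satisfies
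$$\|v\|_{\mathcal X^t(B_{r'})}\le C\big(\|v\|_\infty+\|b\|_{\mathcal H^{\max\{t-2,0\}}}+\|V\|_{\mathcal H^{t-1}}\big),$$
with the norms on the right taken over $B_r$. Here $C$ also depends on $t$, $r$, $r'$ and $\|\mathsf A\|_{\mathcal H^{t-1}}$.

For $t<2$, (E2) is [13, Theorem 8.32 and Corollary 8.36]. For $t\ge2$, [13, Theorem 8.8] puts the equation in nondivergence form, and (E2) is the interior Schauder and $L^p$ theory of [13, Chapter 6, Theorems 9.11 and 9.19]. For $k=1$, both facts follow by integration.

**Lemma 3.3** *On $B_R$ we can write $\tilde F=\pi+w_1+w_2$, where $\pi$ is a polynomial of degree at most $n$ with bounded coefficients, and*
$$\|w_1\|_{\mathcal X^s(B_R)}\lesssim h^\gamma+h^{1+\beta},\qquad \|w_2\|_{\mathcal X^{1+\alpha}(B_R)}\lesssim h^{1+\beta}.$$
*In particular, $\|\tilde F\|_{\mathcal X^{1+\alpha}(B_R)}\lesssim1$.*

*Proof:* Put $\sigma=\min\{1+\gamma,2+\beta\}$, so that $1<\sigma\le n$. By (E2), $|\nabla F|\lesssim1$ on $B_{\rho/4}$.

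We first approximate $\tilde F$ by a smooth function. Let $r_i=2^i\cdot4Rh$ for $0\le i\le m$, where $\rho/8<r_m\le\rho/4$. Let $F_i$ solve $\operatorname{div}(A_0\nabla F_i)=J_0G_0$ in $B_{r_i}$, with the boundary values of $F$. Then
$$\operatorname{div}\big(A_0\nabla(F-F_i)\big)=JG-J_0G_0+\operatorname{div}\big((A_0-A)\nabla F\big).$$
By (E1), (3.3) and $|G-G_0|\lesssim r_i^\beta$, we get $\|F-F_i\|_{L^\infty(B_{r_i})}\lesssim r_i^\sigma$.

The difference $F_{i+1}-F_i$ is $O(r_i^\sigma)$ and solves the homogeneous equation in $B_{r_i}$, with smooth coefficients. Rescaling to the unit ball and using (E2) gives
$$|D^{n+1}(F_{i+1}-F_i)|\lesssim r_i^{\sigma-n-1}\quad\text{on }B_{r_i/2}.$$
Also $|D^{n+1}F_m|\lesssim1$ on $B_{r_m/2}$. Summing the geometric series yields $|D^{n+1}F_0|\lesssim h^{\sigma-n-1}$ on $B_{2Rh}$.

Let $S(y)=(F_0(hy)-F(0))/h$, and let $\pi$ be its Taylor polynomial of degree $n$ at $0$. We have shown that, on $B_{2R}$,
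$$\|\tilde F-S\|_\infty+\|S-\pi\|_{C^{n+1}}\lesssim h^{\sigma-1}.\tag{3.7}$$
Since $|\tilde F|\lesssim1$ there, $\pi$ has bounded coefficients and $\|S\|_{C^{n+1}}\lesssim1$.

We now split the remainder. On $B_{2R}$,
$$\operatorname{div}\big(\tilde A\nabla(\tilde F-S)\big)=h\tilde J(\tilde G-\tilde G_0)+h(\tilde J-\tilde J_0)\tilde G_0+\operatorname{div}\big((\tilde A_0-\tilde A)\nabla S\big).$$
Let $w_2\in W_0^{1,2}(B_{2R})$ solve $\operatorname{div}(\tilde A\nabla w_2)=h\tilde J(\tilde G-\tilde G_0)$. The right side is $O(h^{1+\beta})$. By (E1), and by (E2) with $t=1+\alpha\le2$, both $\|w_2\|_\infty$ and $\|w_2\|_{\mathcal X^{1+\alpha}(B_R)}$ are $O(h^{1+\beta})$.

The function $\tilde F-S-w_2$ is $O(h^{\sigma-1})$. By (3.4), it solves an equation whose data $b$ and $V$ have $\mathcal H^{s-1}$ norms $O(h^\gamma)$. Thus (E2) bounds its $\mathcal X^s(B_R)$ norm by $O(h^{\sigma-1})$. Set $w_1=(\tilde F-S-w_2)+(S-\pi)$ and use (3.7). ∎

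Lemmas 3.2 and 3.3 together give
$$\|\nabla\hat F\|_\infty\lesssim1,\qquad [\hat F-\tilde F]_1\lesssim\delta^{s-1}h^\gamma+\delta^\alpha h^{1+\beta}.\tag{3.8}$$

### 3.4 Proof of Theorem 2.1

Interpolation errors oscillate at scale $\delta$, so their gradients partly cancel in an integral. We express this by a form of Young's estimate [21]. Put
$$\omega_a(W)=\sup_{|z|\le\delta}\|W(\cdot+z)-W\|_{L^a(\mathbb R^k)}.$$

**Claim 3.1** *Let $W$ be a bounded field vanishing outside $\Omega$, and let $e$ be Lipschitz on $\Omega$. If $\{a,a'\}=\{1,\infty\}$, then $\big|\int_\Omega W\cdot\nabla e\big|\lesssim\omega_a(W)\,[e]_{a'}$. The same holds for vector-valued $e$ and matrix-valued $W$.*

*Proof:* Extend $e$ to $3\Omega$ by even reflections. Let $W_\delta$ be a mollification of $W$ at radius $\delta$, so that it is supported in $2\Omega$. Then $\|W-W_\delta\|_a\le\omega_a(W)$ and $\|\operatorname{div}W_\delta\|_a\lesssim\omega_a(W)/\delta$. The integral equals $\int(W-W_\delta)\cdot\nabla e-\int e\operatorname{div}W_\delta$, and Hölder's inequality applies. ∎

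The exact counterparts of $\hat I$ and $\hat D$ are $I=\int\tilde A\nabla\varphi\cdot\nabla\tilde F$ and $D=\int\tilde J\varphi$.

**Lemma 3.4** *Let $\hat u,\hat F$ be any continuous, piecewise $\mathbb Q_n$ functions satisfying (3.6) and $\|\nabla\hat F\|_\infty\lesssim1$. Then*
$$|\hat D-D|\lesssim\varepsilon^\gamma,\qquad |\hat I-I|\lesssim\varepsilon^\gamma+(\delta+\varepsilon^\alpha)[\hat F-\tilde F]_1.$$

*Proof:* By (3.2), $D\tilde u$ varies by $O(\varepsilon^\alpha)$ over distances $O(\delta)$. By (3.6), $D\hat u$ also varies by $O(\varepsilon^\alpha)$ on each cell. On a cell, replace $\mathcal A$ by its Taylor polynomial of degree $n-1$ about one value of $D\hat u$. This changes the integrand of $\hat I$ by $O(\varepsilon^{n\alpha})=O(\varepsilon^\gamma)$.

The new integrand has degree at most $n^2+n+4\le2n^2-1$ in each variable, so the Gauss rule integrates it exactly. The rule has positive weights. Hence we may replace $\mathcal G$ by the integral at a cost of $O(\varepsilon^\gamma)$. The same is true for $\hat D$.

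Put $e=\hat u-\tilde u$, $E=\hat F-\tilde F$ and $\hat A=\mathcal A(D\hat u)$. For the numerator, it remains to bound
$$\int(\hat A-\tilde A)\nabla\varphi\cdot\nabla\tilde F+\int\tilde A\nabla\varphi\cdot\nabla E+\int(\hat A-\tilde A)\nabla\varphi\cdot\nabla E.$$

For the first integral, write $\hat A-\tilde A=D\mathcal A(D\tilde u)[De]+O(\varepsilon^{2s-2})$, and recall that $2s-2\ge\gamma$. The linear term contributes $\int W\cdot De$, where $W$ is trilinear in the following factors:

- $D\mathcal A(D\tilde u)$, which is $O(h^\alpha)$ and varies by $O(\varepsilon^\alpha)$ over distance $\delta$;
- $\nabla\varphi$, which is Lipschitz and vanishes outside $\Omega$;
- $\nabla\tilde F$, which is bounded. By Lemma 3.3, a translation of length at most $\delta$ changes it by $O(\delta^\alpha)$ in $L^1$ of the unit neighborhood of $\Omega$.

Thus $\omega_1(W)\lesssim\varepsilon^\alpha+h^\alpha\delta^\alpha\lesssim\varepsilon^\alpha$. Claim 3.1 and (3.6) bound the linear term by $O(\varepsilon^{\alpha+s-1})=O(\varepsilon^\gamma)$. The same argument, with $W=\varphi\,D\mathcal J(D\tilde u)$, proves the estimate for $\hat D-D$.

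For the second integral, use Claim 3.1 with $\omega_\infty(\tilde A\nabla\varphi)\lesssim\delta+\varepsilon^\alpha$. For the third, use $|\hat A-\tilde A|\lesssim\varepsilon^{s-1}\le\varepsilon^\alpha$. ∎

**Proof of Theorem 2.1.** We have $\delta+\varepsilon^\alpha\le2\delta^\alpha$. Lemma 3.4 and (3.8) therefore give
$$|\hat I-I|\lesssim\varepsilon^\gamma+\delta^{2\alpha}h^{1+\beta}.$$
The weak equation says that $I=-h\int\varphi\tilde J\tilde G$, so $I=O(h)$. Also $D=1+O(h^{2\alpha})$, so $D$ and $\hat D$ are both at least $1/2$. Consequently
$$|\mathrm L_P^hf(p)-g(p)|\lesssim\frac{\varepsilon^\gamma}{h}+\delta^{2\alpha}h^\beta+\Big|\int\varphi\tilde J\,(\tilde G-g(p))\Big|.\tag{3.9}$$

The last term is at most a constant times the oscillation of $g$ on $M\cap B(p,3\sqrt k\,h)$. This proves (2.1) for $\beta\le1$. Taking $\beta=0$, it also proves (2.2), because $g$ is uniformly continuous and both $\delta$ and $\varepsilon^\gamma/h$ tend to zero.

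For $\beta>1$, we have $\tilde G_0-g(p)=O(h)$ on $\Omega$. By (3.4),
$$\tilde J\,(\tilde G-g(p))=\tilde J_0\,(\tilde G_0-g(p))+O(h^\beta+h^{1+\gamma}).$$
The function $J_0(G_0-g(p))$ is smooth and vanishes at $0$. By the moment conditions on $\varphi$, it contributes $O(h^{n+1})$ to the integral. Since $\beta\le s\le1+\gamma\le n$, the last term of (3.9) is $O(h^\beta)$. ∎

**Rate of convergence.** Let $\beta>0$ and choose $h=\min\{\varepsilon^{\min\{1,\kappa\}},H/(4R)\}$. The algorithm then has radius $H$, and (2.1) bounds its error by $O(\varepsilon^\beta+\varepsilon^{\kappa\beta}+\varepsilon^\gamma/H)$. Returning zero has error at most $1$. This proves the upper bound in (2.3).

**Noisy data.** Suppose first that $\tau\le\varepsilon^s$. The algorithm uses only the differences $q-p$ and $f(q)-f(p)$. After doubling $\tau$, we may therefore regard $p$ and $f(p)$ as exact.

Since $\tau\lesssim\varepsilon^{1+\alpha}$, the proof of Lemma 3.1 is unchanged, and each target still has a position within $2\delta$. Since $\tilde u$ and $\tilde F$ are Lipschitz, the height and value attached to a perturbed position $y$ differ from $\tilde u(y)$ and $\tilde F(y)$ by $O(\tau/h)$.

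As in (3.5), these errors change $\hat u$ and $\hat F$ by $O(\tau/\varepsilon)=O(\varepsilon^{s-1})$ in the norm $[\cdot]_\infty$. Lemma 3.4 still applies, and its bound for $\hat I-I$ increases by $O((\delta+\varepsilon^\alpha)\tau/\varepsilon)=O(\tau/h+\varepsilon^\gamma)$. The total error is therefore
$$O\big(h^\beta+\varepsilon^\gamma/h+\tau/h^2\big).$$

Now let $\tau$ be any small number, and suppose $s\le2+\beta$. Run the algorithm with $\varepsilon'=\max\{\varepsilon,\tau^{1/s}\}$ in place of $\varepsilon$, and with
$$h=\max\{\varepsilon',\ (\varepsilon')^\kappa,\ \tau^{1/(2+\beta)}\}.$$
The error is $O(h^\beta)$. Since $\tau^{1/s}\le\tau^{1/(2+\beta)}$, this is the upper bound in (2.4). If $s>2+\beta$, treat $M$ as a manifold of smoothness $2+\beta$. Then $\kappa>1$, and the same choice gives error $O(\varepsilon^\beta+\tau^{\beta/(2+\beta)})$.

## 4 Lower Bounds

### 4.1 Hiding Wrinkles between Samples

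Let $r_0(x)=1+x^2/2$. Fix a smooth closed connected hypersurface $M_0\subset\mathbb R\times\mathbb R^k$ whose part in the slab $|x|\le1$ is
$$\{(x,r_0(x)\theta):\theta\in S^{k-1}\}.$$
For $k=1$ we take $S^0=\{\pm1\}$. If $r\ge1/2$ is a $C^1$ profile equal to $r_0$ outside $[-1/4,1/4]$, let $M_r$ be the hypersurface obtained by replacing $r_0$ with $r$. Put
$$\mu_r=r^{k-1}\sqrt{1+r'^2},\qquad \nu_r=r^{1-k}\sqrt{1+r'^2},$$
and write $\mu_0,\nu_0$ when $r=r_0$. For functions of $x$ alone, $\Delta f=\mu_r^{-1}(f'/\nu_r)'$ in the slab.

Fix $\zeta\in C_c^\infty(-1,1)$ with $\zeta=1$ on $[-1/2,1/2]$. For $\lambda\in C^1$, define a function on $M_r$ by
$$f_{r,\lambda}(x)=\zeta(x)\int_0^x\nu_r\lambda.$$
It belongs to $\mathcal D^0(M_r)$, and
$$\Delta f_{r,\lambda}=\lambda'/\mu_r\qquad\text{for }|x|\le1/2.\tag{4.1}$$
The next lemma shows that, on a grid, a small increase in $\lambda$ cannot be distinguished from a change of profile.

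**Lemma 4.1** *There are positive constants $a\le1/4$, $c_1$, $t_0$ and $\ell_0$ with the following property. Let $\ell\le\ell_0$ and $t\le t_0$. Select some intervals of a grid of spacing $\ell$, all contained in $[-a,a]$. Let $\eta$ be continuous, with $0\le\eta\le c_1(t^2+t\ell)$ on these intervals. Then there is a smooth $w$, supported in their interiors, such that $|w^{(j)}|\le C_jt\ell^{1-j}$ for all $j\ge0$, and $r=r_0+w$ satisfies*
$$\int_U\nu_r=\int_U\nu_0(1+\eta)\qquad\text{for each selected interval }U.$$

*Proof:* Fix a nonzero $\chi\ge0$ in $C_c^\infty(0,1)$. On $U=[x_U,x_U+\ell]$, take $w=-t'\ell\,\chi((x-x_U)/\ell)$ with $t'\in[0,t]$.

Let $\Phi(r,v)=r^{1-k}\sqrt{1+v^2}$, and expand $\int_U\Phi(r_0+w,r_0'+w')$ in $w$. After integration by parts, the linear term is $\int_U(\Phi_r-(\Phi_v)')\,w$, with the coefficient evaluated along $r_0$. At $x=0$ this coefficient equals $(1-k)-1=-k$. For small $a$, the linear term is therefore at least $\frac12\int_U|w|$.

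Since $\Phi_{vv}(1,0)=1$, the Taylor remainder is at least $w'^2/8-Cw^2$ when $a$ and $t_0$ are small. For small $\ell_0$, it follows that
$$\int_U(\nu_r-\nu_0)\ge\int_U\Big(\frac{|w|}4+\frac{w'^2}8\Big)\ge c\,\ell\,(t'\ell+t'^2).$$
The left side is continuous in $t'$ and vanishes at $t'=0$. If $c_1$ is small, it equals $\int_U\nu_0\eta$ for some $t'\in[0,t]$. ∎

Call a point *common* if its $x$-coordinate is not interior to a selected interval. Common points lie on both the original and the wrinkled hypersurface. Every point of either hypersurface is within $2\ell$ of a common point. Hence some finite set of common points is a $4\ell$-sampling of both, and it can include any prescribed common point.

### 4.2 Proof of Theorem 2.2

Only the lower bounds remain. If two admissible inputs give an algorithm the same data, its error on one of them is at least half the difference between their Laplacians at $p$. It suffices to construct inputs with $\|f\|_\beta\lesssim1$, since we can divide both functions by a constant.

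Use the grid $\ell\mathbb Z$ with $\ell=\varepsilon/4$, and a point $p$ with $x=0$. We apply Lemma 4.1 with $t=\ell^{s-1}$, so that $t^2+t\ell\ge\ell^\gamma$. The resulting profiles are bounded in $\mathcal H^s$. So are, on bounded sets, the diffeomorphisms $(x,z)\mapsto(x,z\,r(x)/r_0(x))$ taking $M_0$ to $M_r$, and their inverses. By the inverse function theorem, $M_0$ and all these $M_r$ belong to one class $\mathcal M^s(\rho,\Lambda)$.

*(i) The term $\varepsilon^\beta$.* Choose $\psi_0\in C_c^\infty(-1,1)$ with $\psi_0(0)=\psi_0'(0)=0$ and $\psi_0''(0)=1$. On $M_0$, compare $0$ with $\ell^{2+\beta}\psi_0(x/\ell)$. Both have bounded $\mathcal D^\beta$ norm. They agree where $x=0$ or $|x|\ge\ell$, and this set contains an $\varepsilon$-sampling through $p$. Their Laplacians at $p$ differ by $\ell^\beta$.

*(ii) The term $\varepsilon^{\kappa\beta}$.* Choose $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and $\psi'(0)>0$. Put $b=\ell^\kappa$ and $\eta(x)=c_1\ell^\gamma\psi(x/b)$. Apply Lemma 4.1 to the intervals meeting $(-b,b)$, and compare
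$$(M_0,\ f_{r_0,1+\eta})\qquad\text{with}\qquad(M_r,\ f_{r,1}).\tag{4.2}$$
The two functions agree at all common points. By (4.1), their Laplacians on $|x|\le1/2$ are $\eta'/\mu_0$ and $0$. The first has $\mathcal H^\beta$ norm $O(\ell^\gamma b^{-1-\beta})=O(1)$. On $|x|>1/4$, both functions are smooth with uniform bounds. At $p$, the Laplacians differ by a constant times $\ell^\gamma/b=\ell^{\kappa\beta}$.

*(iii) The term $\varepsilon^\gamma/H$.* If $H>a/2$, this term is dominated by the one in (ii). Otherwise put
$$\eta(x)=m(x+2H),\qquad m=\min\{1,\ c_1\ell^\gamma/(4H)\}.$$
Apply Lemma 4.1 to the intervals meeting $[-H,H]$, which lie in $[-2H,2H]$. The two inputs (4.2) have bounded norms and agree at the common points with $|x|\le H$. An algorithm of radius $H$ cannot distinguish them, and their Laplacians at $p$ differ by $m$. This completes the proof of (2.3).

*(iv) The noise terms.* Take $\ell=c\tau^{1/(2+\beta)}$ in (i), with $c$ small. The two functions then differ everywhere by at most $\tau$, which gives the term $\tau^{\beta/(2+\beta)}$.

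In (ii), points with the same coordinates $(x,\theta)$ are at distance $O(\ell^s)$. The two functions agree at common points, and their $x$-derivatives differ by $O(\ell^{s-1})$, so their values also differ by $O(\ell^s)$. Take $\ell=c\tau^{1/s}$, and choose corresponding finite sets that are $\varepsilon$-samplings of the two hypersurfaces. The exact data of one input are then admissible noisy data for the other. This gives the term $\tau^{\kappa\beta/s}$ and proves (2.4). ∎

### 4.3 Proof of Theorem 2.3

We may assume that the algorithm converges on all smooth inputs. Starting from $r_0$ and $\lambda_0=1$, we construct smooth pairs $(r_j,\lambda_j)$ and finite sets $P_j$.

At stage $j$, choose an open interval $V_j\subset(0,a)$ of length at most $2^{-j-1}a$. We require it to be disjoint from the earlier intervals and from the $x$-coordinates of $P_1,\dots,P_{j-1}$. Let $x_j$ be its center, and put $\eta_j(x)=b_j\psi((x-x_j)/b_j)$, with $\psi$ as in (ii). Let $\xi_j$ be the multiple of a fixed nonnegative bump in $C_c^\infty(V_j\setminus\{x_j\})$ for which $\int\nu_0\xi_j=\int\nu_0\eta_j$. Choose $b_j$ so small that $\eta_j$ and $\xi_j$ have disjoint supports in $V_j$, and
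$$\|\xi_j\|_{C^1}\le2^{-j},\qquad t_j:=\sqrt{b_j/c_1}\le2^{-j}t_0.$$

Set $\lambda_j=\lambda_{j-1}-\xi_j$, and consider the smooth input
$$\big(M_{r_{j-1}},\ f_{r_{j-1},\,\lambda_j+\eta_j}\big).\tag{4.3}$$
At a point $p_j$ with coordinate $x_j$, its Laplacian is $\psi'(0)/\mu_0(x_j)\ge2c_2$, where $c_2>0$ does not depend on $j$. For all sufficiently small $\varepsilon_j\le2^{-j}$, the algorithm therefore returns at least $c_2$ at $p_j$, on every $\varepsilon_j$-sampling containing $p_j$.

Take the grid of spacing $\varepsilon_j/8$ through $x_j$, and select the intervals meeting the support of $\eta_j$. For small $\varepsilon_j$, they lie in $V_j$ and avoid the support of $\xi_j$. Lemma 4.1, applied with $t_j$ and $\eta_j$, gives a function $w_j$. Decreasing $\varepsilon_j$ if necessary, we have $\|w_j\|_\infty\le\varepsilon_i/2$ for all $i<j$. Put $r_j=r_{j-1}+w_j$.

Choose a set $P_j\ni p_j$ of common points that is an $\varepsilon_j/2$-sampling of both $M_{r_{j-1}}$ and $M_{r_j}$. On $P_j$, the input $(M_{r_j},f_{r_j,\lambda_j})$ has the same data as (4.3). Moreover,
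$$\int_{V_j}\nu_{r_j}\lambda_j=\int_{V_j}\nu_0(1-\xi_j+\eta_j)=\int_{V_j}\nu_0.$$
So stage $j$ changes neither the hypersurface nor the function outside $V_j$. In particular, it preserves the data on all earlier sets $P_i$.

The sequences $r_j$ and $\lambda_j$ converge in $C^1$ to limits $r$ and $\lambda$. Thus $M_r$ is a $C^1$ hypersurface and $f_{r,\lambda}\in\mathcal D^0(M_r)$. Since the functions $w_j$ have disjoint supports, each $P_j$ is an $\varepsilon_j$-sampling of $M_r$. On this sampling, the algorithm returns at least $c_2$ at $p_j$. But $\Delta f_{r,\lambda}(p_j)=0$ by (4.1). ∎

### 4.4 The PCD Laplacian on Rough Curves

The PCD Laplacian has wide stencils, so (2.3) does not exclude its convergence for $s\le3/2$. A direct example does.

**Proposition 4.2** *Let $1<s\le3/2$. There are a closed $\mathcal H^s$ plane curve and a function harmonic near a point $p$ such that the PCD Laplacian of [5], with $\varepsilon=t^{2+\xi}$ and $\xi>0$, has absolute value $(c+o(1))\,t^{s-3/2}$ at $p$, where $c>0$.*

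*Proof:* Near $p=0$, let the curve be $X(x)=(x,x_+^s)$, and let $f$ be signed arc length. Then
$$f=x+c_sx_+^{2s-1}+O(x_+^{4s-3}),\qquad c_s=\frac{s^2}{4s-2}<s.$$
The samples in $B(p,10\varepsilon)$ lie within $O(\varepsilon^s)$ of the $x$-axis, and hence within $O(\varepsilon^s)$ of the line fitted in [5]. One of them is at distance at least $\varepsilon$ from $p$. So the fitted line makes an angle $\vartheta=O(\varepsilon^{s-1})$ with the axis.

Up to sign, the PCD Laplacian is the trapezoid rule, along that line, for
$$\frac1{\sqrt{4\pi}\,t^{3/2}}\int e^{-(x^2+x_+^{2s})/(4t)}f(x)\,\big(\cos\vartheta+sx_+^{s-1}\sin\vartheta\big)\,dx$$
over a neighborhood of $0$ of size bounded below. The function $e^{-|X|^2/(4t)}f$ has total variation $O(\sqrt t)$, so the quadrature error is $O(\varepsilon/t)=o(1)$. The term containing $\sin\vartheta$ is $O(\varepsilon^{s-1}t^{s/2-1})=o(t^{s-3/2})$.

In the remaining term, substitute $x=\sqrt t\,z$. The leading part is odd and contributes an exponentially small amount. What remains is $(1+o(1))\,t^{s-3/2}/\sqrt{4\pi}$ times
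$$\int_0^\infty e^{-z^2/4}\big(c_sz^{2s-1}-\tfrac14z^{2s+1}\big)\,dz=(c_s-s)\int_0^\infty e^{-z^2/4}z^{2s-1}\,dz\ne0.\qquad∎$$

## 5 Discussion

Two effects limit pointwise recovery of the Laplacian. The function can vary between samples, which costs $\varepsilon^\beta$. The metric can also change between samples, by order $\varepsilon^\gamma$, which costs $\varepsilon^{\gamma\beta/(1+\beta)}$. When the second effect dominates, an optimal method must look beyond distance $O(\varepsilon)$. Neither positive reach nor an estimate of curvature is needed.

Our results concern pointwise accuracy, and we make no claim about the spectrum of $\mathrm L_P^h$. Unlike the PCD Laplacian, it may have off-diagonal entries of both signs, so it need not satisfy a maximum principle. As in [5], the dimension $k$ is assumed known; see [12] for dimension detection on smooth manifolds. The optimal width depends on $s$ and $\beta$. We have not optimized the constants or tested the algorithm numerically. It remains open whether nonnegative weights can attain the same rates for $\beta\le1$ on manifolds of reach zero.
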